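# Nonadaptive algorithms for threshold group testing with arbitrary thresholds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Threshold group testing; Nonadaptive algorithms; List recovery; Dispersers

## Abstract

In threshold group testing, a pool tests positive when it holds at least $u$ positive items and negative when it holds at most $l$. Otherwise it may give either answer. Given $n$ items, between $u$ and $d$ positives, and at most $e$ erroneous outcomes, one must find the positives up to $g=u-l-1$ misclassifications of each kind. Chen and Fu solved this problem nonadaptively, with a decoder that examines all $u$-subsets of the items. We strengthen their theorem in three respects:

1. For all thresholds, a randomly constructed design with $O(u^8\lambda(d\log n+e))$ tests can be decoded in time $(2d)^{O(g+1)}(\log n+e)^{O(1)}$. Here $\lambda$ is an explicit function of $l,u,d$.
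2. For $n\ge(2d)^6$, this number of tests is optimal within a factor $O(u^{22}\log 2d)$. This holds even when the gap grows and $\lambda$ is exponential in $d$.
3. A deterministic design uses $d^{g+1}(d+e)(u\log n)^{O(g+1)}$ tests. For fixed $u$ and $n\ge(2d)^6$, it is optimal within a power of $\log n$.

## 1. Introduction

Group testing asks for the few positive members of a set $N$ of $n$ items. The only access to them is through tests on subsets, called pools. In the classic model a test tells whether its pool holds a positive. When experiments are slow, as in library screening, all pools should be fixed beforehand, and such an algorithm is called nonadaptive. It should also survive some wrong outcomes and be quick to decode.

Damaschke [9] introduced a model with two thresholds $0\le l<u$. A pool with at least $u$ positives tests positive, a pool with at most $l$ tests negative, and any other pool may give either answer. Write $g=u-l-1$ for the *gap*, and put $r=g+1$. The set $P$ of positives satisfies $u\le|P|\le d$, and at most $e$ outcomes are *erroneous*, meaning that they break the rule above.

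Call two sets *close* if each has at most $g$ elements outside the other. A set close to $P$ is the best answer that can be guaranteed [9]. We say that an algorithm *solves* the error-tolerant threshold model if it outputs such a set for every $P$ and every permitted list of outcomes.

Chen and Fu [5, Theorem 4.4] solved the model nonadaptively with
$$(2e+1)\Big(\frac{d+r}{u}\Big)^u\Big(\frac{d+r}{d-l}\Big)^{d-l}\Big[1+(d+r)\Big(1+\ln\big(\tfrac{n}{d+r}+1\big)\Big)\Big]$$
tests and decoding time $O(n^u\log n)$ for fixed $d$ and $e$. Bui, Cheraghchi and Echizen [3] refined this result, but their decoders still examine all $u$-subsets.

For constant $u$, Cheraghchi [6] showed that $O(d^{g+2}\log d\,\log(n/d))$ random tests suffice, and that the exponent $g+2$ is optimal for his notion of design. The hidden factor is of order $(8u)^u$ (see [3]), and no efficient decoder is given. His explicit designs with polylogarithmic dependence on $n$ have $d^{g+3+\varepsilon}(\log n)^{O(1)}$ or $O(d^{u+1}\log n)$ tests. He asked for an explicit design matching the random one, for good bounds when $u$ is large, and for efficient decoding [7]. Ahlswede, Deppe and Lebedev [1] gave further designs based on separating codes.

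More is known without a gap. There $O(d^2\log n)$ tests suffice for constant $u$ [12], and $O(d^2u^{-1/2}\log(n/d))$ suffice when $|P|=d$ is known [10]. The designs in [2,4] are decoded in time polylogarithmic in $n$, but their size is exponential in $\min\{u,d-u\}$. The recent sharp results [8,16] concern a random positive set, whereas we require success for every $P$.

In this paper both the thresholds and the gap may grow. Define
$$\lambda_s=\Big(\frac{s+r}{u}\Big)^u\Big(\frac{s+r}{s-l}\Big)^{s-l}\Big/\binom{s-r}{l},\qquad \lambda=\max_{u\le s\le d}\lambda_s .$$
Thus $\lambda_d$ is the leading factor of Chen and Fu divided by $\binom{d-r}{l}$.

Our main result is that $O(u^8\lambda(d\log n+e))$ tests suffice, with decoding time $(2d)^{O(g+1)}(\log n+e)^{O(1)}$. For a fixed gap this time is polynomial in $d$, $\log n$ and $e$, whatever the thresholds are. For $n\ge(2d)^6$ we prove that $\Omega(u^{-14}\lambda(d\log n/\log 2d+e))$ tests are necessary. For example, if $l=d/4$, $u=d/2$, $e=0$ and $n\ge(2d)^6$, the optimal number of tests is $2^{(0.688\ldots+o(1))d}\log n$. The bound of [5] is $2^{(1.213\ldots+o(1))d}\log n$ in this case.

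We also give a deterministic design. For fixed $u$ and $e\le d$ it has $d^{g+2}(\log n)^{O(1)}$ tests, which answers Cheraghchi's first question up to a power of $\log n$.

The powers of $u$ have not been optimized, and a factor $\log 2d$ remains between our bounds. We claim no saving in tests over the earlier random designs when $l=0$, or when $g=0$ and $u$ is constant.

Section 2 collects the tools. Section 3 reduces decoding to many small instances. Section 4 proves the main theorem, Section 5 gives the deterministic design, and Section 6 proves the lower bound.

## 2. Preliminaries

Throughout, $n\ge4$, $\log$ has base 2, and all implied constants are absolute. For integers $a,b\ge0$, the binomial theorem and the beta integral give
$$\frac1{(a+b+1)\binom{a+b}{a}}\le\max_{0\le p\le1}p^a(1-p)^b\le\frac1{\binom{a+b}{a}}.\tag{1}$$
We also have
$$\frac1{\lambda_s}=\max_{0\le p\le 1}\binom{s-r}{l}p^u(1-p)^{s-l},\tag{2}$$
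with the maximum at $p=u/(s+r)$. Put $\omega=l!/u!$ and $\kappa_s=\binom{s+r}{u}/\binom{s-r}{l}$.

**Lemma 2.1.** *Let $u\le s\le d$.*

(a) *$\omega s^r\le\lambda_s\le(s+r+1)(s+r)^{2r}\omega$.*

(b) *If $s\ge4u^2$, then $\lambda_s=\Theta(\sqrt u\,\omega s^r)$.*

(c) *$(d/r)^{r/2}\le\max\{\kappa_u,\kappa_d\}\le\lambda\le(2d+1)\max\{\kappa_u,\kappa_d\}$.*

**Proof.** By (1) and (2), $\kappa_s\le\lambda_s\le(s+r+1)\kappa_s$. Moreover,
$$\kappa_s=\omega\,\frac{(s+r)!}{(s-r)!}\cdot\frac{(s-u)!}{(s-l)!},\qquad 1\le\frac{(s-l)!}{(s-u)!}\le\frac{s!}{(s-r)!}.$$
Hence $\omega s^r\le\kappa_s\le\omega(s+r)^{2r}$, which gives (a).

For $s\ge4u^2$ we have $(s+r)^u=\Theta(s^u)$, $\binom{s-r}{l}=\Theta(s^l/l!)$ and $(1+u/(s-l))^{s-l}=\Theta(\exp u)$. Stirling's formula now gives (b).

Finally,
$$\frac{\kappa_{s+1}}{\kappa_s}-1=\frac{r(s+1-u-l)}{(s-r+1)(s-l+1)},$$
so $\kappa_s$ is largest at $s=u$ or $s=d$. Since $\kappa_u=\binom{u+r}{r}\ge1/(\omega\, r!)$, we get $\kappa_u\kappa_d\ge d^r/r!$. This proves (c). ■

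The example in the introduction follows from (c), as the larger term there is $\kappa_u=\binom{3d/4}{d/4}$.

We use the Chernoff bound in the following form. If $Z$ is binomial, $0<\delta\le1$ and $\theta>0$, then
$$\Pr\big[\,|Z-\mathbb EZ|>\delta\,\mathbb EZ+\theta\,\big]\le2\exp(-\delta\theta/3).\tag{3}$$
We also need three published results.

**(F1)** (Guruswami and Sudan [15].) Let $Q$ be prime and $1\le k\le Q$. Given $M$ points of $\mathbb F_Q^2$, one can list all polynomials of degree less than $k$ that pass through more than $\sqrt{kM}$ of them, in time polynomial in $M$ and $Q$.

**(F2)** (Ta-Shma, Umans and Zuckerman [20].) There is a positive integer $\Delta=(\log n)^{O(1)}$ such that, for each power of two $K\le n$, there is a list of at most $K(\log n)^{O(1)}$ subsets of $N$ with the following properties. Every set of $K$ items meets at least a fraction $0.999$ of them. Every item lies in at most a fraction $\Delta/K$ of them. Membership is decidable deterministically in time $(\log n)^{O(1)}$.

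These subsets are the neighborhoods of the right vertices in their constant-error disperser, which has degree $(\log n)^{O(1)}$ and entropy loss $O(\log\log n)$.

**(F3)** (D'yachkov and Rykov [11]; Füredi [14].) A 0–1 matrix is *$h$-disjunct* if no column is contained in the union of at most $h$ others. If $h\ge2$, such a matrix with $n'\ge h^3$ columns has $\Omega(h^2\log n'/\log h)$ rows.

Let $\Sigma$ be a set of size $q\ge2$. A *comparison* is a relation $\succ$ between disjoint $r$-subsets of $\Sigma$ such that $X\succ Y$ and $Y\succ X$ never both hold. A set $W\subseteq\Sigma$ *obeys* it if $X\succ Y$ for all $r$-sets $X\subseteq W$ and $Y\subseteq\Sigma\setminus W$. The next lemma is the reason our running times have exponent $O(r)$ rather than $u$. Its counting argument is the one used for sparse–dense partitions by Feder, Hell, Klein and Motwani [13].

**Lemma 2.2.** *If $W$ and $W'$ obey a comparison, then $\min\{|W\setminus W'|,|W'\setminus W|\}\le g$. All sets obeying it can be listed in time $q^{O(r)}$.*

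**Proof.** If there were $r$-sets $X\subseteq W\setminus W'$ and $Y\subseteq W'\setminus W$, we would have both $X\succ Y$ and $Y\succ X$. This proves the first claim. In particular, obeying sets of equal size are close, so there are at most $(q+1)^{2g+1}$ obeying sets.

The same bound holds for the comparison restricted to the first $i$ elements of $\Sigma$, and the restriction of an obeying set obeys the restricted comparison. We may therefore build the lists for $i=1,\dots,q$ in turn, checking both extensions of every set on the previous list. ■

## 3. The reduction to blocks

Our tests are divided into $m$ *blocks*. In block $j$, item $x$ receives a *label* $\varphi_j(x)$ from a small set $\Sigma$ of pairs. A test in this block is a set $T\subseteq\Sigma$, which stands for the pool $\varphi_j^{-1}(T)$.

Labeling by Reed–Solomon codes goes back to Kautz and Singleton [19]. Indyk, Ngo and Rudra [18] combined it with list recovery and independent random inner matrices. A gap adds a difficulty: each block may misclassify different items, yet the final answer is allowed only $g$ mistakes of each kind.

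Put $H=30000r^3d$ and choose a prime $Q$ with $H\lceil\log n\rceil\le Q\le2H\lceil\log n\rceil$. Let $k=\lceil\log n/\log Q\rceil$ and $m_1=Hk\le Q$. Using base-$Q$ digits, represent the items by distinct polynomials $f_x$ over $\mathbb F_Q$ of degree less than $k$. The blocks are the pairs $j=(a,b)$ with $1\le a\le m_1$ and $1\le b\le m_2$, so $m=m_1m_2$. The number $m_2$ will be chosen later.

A labeling is *admissible* if it has the following properties.

**(A1)** Two distinct items share a label in at most $m/H$ blocks.

**(A2)** The first coordinate of $\varphi_{a,b}(x)$ is $\psi_b(f_x(a))$ for certain maps $\psi_b$. For any sets $V_1,\dots,V_{m_2}$ of size at most $d$, fewer than $48rd$ elements $y\in\mathbb F_Q$ satisfy $\psi_b(y)\in V_b$ for at least $m_2/(24r)$ values of $b$.

**(A3)** The maps $\varphi_j$ and $\psi_b$ can be evaluated in time polynomial in $d$, $m$ and $\log n$.

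A block *separates* two items if it gives them different labels. By (A1), given at most $3750r^3d$ pairs of items, all but at most $m/8$ blocks separate every one of these pairs.

Given sets $V_j\subseteq\Sigma$, call an item $x$ *frequent* if $\varphi_j(x)\in V_j$ in at least $m/(12r)$ blocks.

**Lemma 3.1.** *Suppose the labeling is admissible and $|V_j|\le d$ for all $j$. Then fewer than $24rd$ items are frequent, and they can be listed in time polynomial in $d$, $m$ and $\log n$.*

**Proof.** Suppose $24rd$ items are frequent, and let $n_j$ of them have their label in $V_j$. Then $\sum_j n_j\ge2dm$. Block $j$ fails to separate at least $n_j-d$ pairs of these items, so there are at least $dm$ failures in total. But (A1) allows at most $(24rd)^2m/(2H)<dm$.

For each $a$, let $L_a$ consist of those $y$ for which $\psi_b(y)$ is the first coordinate of a member of $V_{a,b}$ for at least $m_2/(24r)$ values of $b$. By (A2), $|L_a|<48rd$. A frequent item $x$ has $f_x(a)\in L_a$ for at least $m_1/(24r)$ values of $a$, since otherwise it would be counted in fewer than $2m/(24r)$ blocks. As
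$$\big(m_1/(24r)\big)^2>k\cdot48rd\,m_1,$$
(F1) finds $f_x$ from the points $(a,y)$ with $y\in L_a$. We then discard the polynomials that do not represent frequent items. ■

Suppose now that each block $j$ supplies a family $\mathcal W_j$ of subsets of $\Sigma$, each of size at most $d$. Call the block *good* if $\varphi_j(P)\in\mathcal W_j$ and every member of $\mathcal W_j$ is close to $\varphi_j(P)$.

**Algorithm 1** (*Combining the Blocks*).

**Tool:** An admissible labeling and the families $\mathcal W_j$.

**Decoding:**

*Step 1:* Pick any $V_j\in\mathcal W_j$, taking $V_j=\emptyset$ if the family is empty. Let $R_0$ be the set of items $x$ with $\varphi_j(x)\in V_j$ in at least $m/2$ blocks.

*Step 2:* Call Search$(R,0)$ for each set $R$ obtained by deleting fewer than $3r$ items from $R_0$.

*Search$(R,i)$:* Set $Z=\emptyset$ and run the following round up to $6r$ times.

- Block $j$ *accepts* if some $W\in\mathcal W_j$ contains $\varphi_j(R)$ and $W\setminus\varphi_j(R)$ is disjoint from $\varphi_j(Z)$. In that case fix one such $W$ and put $G_j=W\setminus\varphi_j(R)$. Otherwise put $G_j=\emptyset$.
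- If fewer than $3m/4$ blocks accept, the round fails and no further round is run. Otherwise add to $Z$ all items that are frequent for the sets $G_j$.

If all $6r$ rounds succeed, output $P'=R$ and stop the whole algorithm. If a round fails and $i<3r$, call Search$(R\cup\{z\},i+1)$ for each $z\in Z$.

**Lemma 3.2.** *If at least $7m/8$ blocks are good, then $|P\setminus R_0|<3r$ and $|R_0\setminus P|<3r$.*

**Proof.** Suppose $A$ is a $3r$-subset of $P\setminus R_0$ or of $R_0\setminus P$. At least $3m/4$ blocks are good and separate each item of $A$ from all other items of $P\cup A$. In such a block $V_j$ is close to $\varphi_j(P)$, so more than $2r$ items $x\in A$ satisfy
$$\varphi_j(x)\in V_j\iff x\in P.$$
Some $x\in A$ therefore satisfies this equivalence in more than $m/2$ blocks. This contradicts the definition of $R_0$. ■

**Theorem 3.3.** *If at least $7m/8$ blocks are good, Algorithm 1 outputs a set close to $P$. Its running time is $(2d)^{O(r)}$ times a polynomial in $m$, $\log n$ and $\max_j|\mathcal W_j|$.*

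**Proof.** An item of $R\cup Z$ has its label in no $G_j$. Hence, within one call, the sets of frequent items from different rounds are disjoint from each other and from $R$. By Lemma 3.1, $|Z|\le144r^2d$. By Lemma 3.2, every call has $|P\setminus R|<6r$ and $|R\setminus P|<6r$.

We first show that any output $R$ is close to $P$. In one of its $6r$ rounds no item of $P\setminus R$ is frequent. In that round:

- fewer than $m/2$ blocks have $G_j\cap\varphi_j(P\setminus R)\ne\emptyset$;
- at most $m/4$ blocks do not accept;
- at most $m/8$ blocks are not good;
- at most $m/8$ blocks fail to separate some item of $P\triangle R$ from another item of $P\cup R$, as there are at most $12r\cdot7d$ such pairs.

Some block $j$ is of none of these kinds. Its set $W=\varphi_j(R)\cup G_j$ is close to $\varphi_j(P)$. The map $\varphi_j$ sends $P\setminus R$ injectively into $\varphi_j(P)\setminus W$, and $R\setminus P$ injectively into $W\setminus\varphi_j(P)$. So $R$ is close to $P$.

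Next suppose there is no output. Consider a call with $R\subseteq P$ and $|P\setminus R|+i<3r$. By Lemma 3.2, Search$(R_0\cap P,0)$ is such a call. As long as $Z\cap P=\emptyset$, every good block that separates $P\setminus R$ from $Z$ accepts, as witnessed by $W=\varphi_j(P)$. At most $432r^3d$ pairs are involved, so the round succeeds. When a round fails, $Z$ must therefore contain some $z\in P\setminus R$. Then Search$(R\cup\{z\},i+1)$ is a call of the same kind with fewer missing positives. This cannot continue indefinitely, a contradiction.

Finally, $|R_0|<24rd$, so there are at most $(24rd)^{3r}(144r^2d+1)^{3r}=(2d)^{O(r)}$ calls. Each round scans the families and applies Lemma 3.1 once. ■

## 4. The general case

As in [6], we use random tests of several densities. Define
$$x_i=(d-u+1)(1+1/u)^{-i}\qquad(i\ge0),$$
and call the integers $u-1+\lfloor x_i\rfloor$ with $x_i\ge1$ the *levels*. For each $s$ with $u\le s\le d$, the last $x_i\ge s-u+1$ gives a level $s'$ with
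$$s\le s',\qquad s'-u+1\le(1+1/u)(s-u+1).\tag{4}$$
Fewer than $4u^2$ levels lie below $4u^2$. Any other level $s'=u-1+\lfloor x_i\rfloor$ is at most $2x_i$, so $\lambda_{s'}=O(\lambda x_i/d)$ by Lemma 2.1(b). Since $\sum_i x_i\le(u+1)d$,
$$\sum_{\text{levels }s'}\lambda_{s'}=O(u^2\lambda).\tag{5}$$

Let $q_0$ be the least power of two with $q_0\ge(2d)^{40}$, and let $\Sigma=\{1,\dots,q_0\}^2$. For a sufficiently large absolute constant $c_0$, put
$$\delta=\frac1{20u},\qquad\theta=\lceil c_0ur\log2d\rceil,\qquad m_2=\Big\lceil\frac{100r\log Q}{\log2d}+\frac{16e}{\theta m_1}\Big\rceil .$$
Make the following choices independently.

- Each $\psi_b:\mathbb F_Q\to\{1,\dots,q_0\}$ is a uniformly random map.
- Each $\chi_j:N\to\{1,\dots,q_0\}$ is a random affine map over $\mathbb F_2$ on binary representations. Its values are uniform and pairwise independent.
- Each block has $\lceil60\theta\lambda_{s'}\rceil$ tests at each level $s'$. Such a test contains each label independently with probability $u/(s'+r)$.

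The labels are $\varphi_{a,b}(x)=(\psi_b(f_x(a)),\chi_{a,b}(x))$. The decoder stores these choices.

For disjoint $r$-sets $X,Y\subseteq\Sigma$, an *$(X,Y)$-test* is a test that contains $X$ and misses $Y$. In a given block and level, let $t_1(X,Y)$ and $t_0(X,Y)$ count the positive and the negative $(X,Y)$-tests. Write $x\gg y$ if
$$x>\frac{1+\delta}{1-\delta}\,(y+3\theta)+2\theta .$$

**Algorithm 2** (*Arbitrary Thresholds and Gap*).

**Tool:** The random design above.

**Decoding:**

*Step 1:* In each block, say that $X$ *beats* $Y$ if at some level $t_1(X,Y)\gg t_1(Y,X)$ or $t_0(Y,X)\gg t_0(X,Y)$. Put $X\succ Y$ if $X$ beats $Y$ and $Y$ does not beat $X$.

*Step 2:* An outcome *contradicts* $W\subseteq\Sigma$ if it is negative on a test with at least $u$ labels of $W$, or positive on a test with at most $l$. Using Lemma 2.2, let $\mathcal W_j$ consist of the sets of size at most $d$ that obey $\succ$ and are contradicted by at most $\theta$ outcomes of block $j$.

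*Step 3:* Run Algorithm 1.

Fix $P$ and a block $j$, and put $W^*=\varphi_j(P)$. Take a level and $r$-sets $X\subseteq W^*$ and $Y\subseteq\Sigma\setminus W^*$. Count the $(X,Y)$-tests having fewer than $l$, exactly $l$, and more than $l$ labels of $W^*\setminus X$. Count the $(Y,X)$-tests in the same three classes. Given the labeling, these six counts are binomial, and both triples have the same means $\mu_-,\mu_0,\mu_+$.

Call the block *typical for $P$* if $\varphi_j$ is injective on $P$ and, for all levels and all such $X,Y$, each count is within $\delta\mu+\theta$ of its mean $\mu$.

**Lemma 4.1.** *A block that is typical for $P$ and has at most $\theta$ erroneous outcomes is good.*

**Proof.** Take $X,Y$ as above. An $(X,Y)$-test with at least $l$ labels of $W^*\setminus X$ holds at least $u$ positives. A $(Y,X)$-test with at most $l$ such labels holds at most $l$ positives. So at every level
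$$\begin{aligned}
t_1(X,Y)&\ge(1-\delta)(\mu_0+\mu_+)-3\theta,& t_1(Y,X)&\le(1+\delta)\mu_++2\theta,\\
t_0(Y,X)&\ge(1-\delta)(\mu_0+\mu_-)-3\theta,& t_0(X,Y)&\le(1+\delta)\mu_-+2\theta.
\end{aligned}\tag{6}$$
It follows that $Y$ does not beat $X$.

Let $s=|P|$, take the level $s'$ from (4), and put $p=u/(s'+r)$. We have
$$\binom{s-r}{l}\Big/\binom{s'-r}{l}=\prod_{i=1}^l\frac{s-u+i}{s'-u+i}\ge(1+1/u)^{-l}\ge\frac13 .$$
Hence at this level, by (2),
$$\mu_0\ge60\theta\lambda_{s'}\binom{s-r}{l}p^u(1-p)^{s-l}\ge20\theta .$$

We claim that $\min\{\mu_-,\mu_+\}\le l\mu_0$. This is clear if $l=0$. Otherwise let $\beta_i=\binom{s-r}{i}p^i(1-p)^{s-r-i}$. The three means are proportional to $\sum_{i<l}\beta_i$, $\beta_l$ and $\sum_{i>l}\beta_i$. If $\beta_{l-1}\le\beta_l$, unimodality gives $\sum_{i<l}\beta_i\le l\beta_l$. If $\beta_{l-1}>\beta_l$, then for $l\le i<s-r$,
$$\frac{\beta_{i+1}}{\beta_i}\le\frac{l}{l+1}\cdot\frac{\beta_l}{\beta_{l-1}}<\frac l{l+1},$$
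so $\sum_{i>l}\beta_i\le l\beta_l$. This proves the claim.

Suppose $\mu_+\le l\mu_0$. By (6) and $(1+\delta)^2/(1-\delta)\le1+4\delta$,
$$t_1(X,Y)-\frac{1+\delta}{1-\delta}\big(t_1(Y,X)+3\theta\big)-2\theta\ \ge\ (1-\delta)\mu_0-5\delta\mu_+-11\theta\ \ge\ 0.7\mu_0-11\theta>0 .$$
If instead $\mu_-\le l\mu_0$, the same computation gives $t_0(Y,X)\gg t_0(X,Y)$. In both cases $X\succ Y$, so $W^*$ obeys $\succ$. Only erroneous outcomes contradict $W^*$, and therefore $W^*\in\mathcal W_j$.

Now suppose $W\in\mathcal W_j$ is not close to $W^*$. By Lemma 2.2 there are two cases.

- $|W^*\setminus W|\ge r$ and $|W\setminus W^*|\le g$. Choose $X,Y$ as above with $X\subseteq W^*\setminus W$ and $Y\supseteq W\setminus W^*$. An $(X,Y)$-test with exactly $l$ labels of $W^*\setminus X$ has $u$ labels of $W^*$ and at most $l$ of $W$.
- $|W\setminus W^*|\ge r$ and $|W^*\setminus W|\le g$. Choose $Y\subseteq W\setminus W^*$ and $W^*\setminus W\subseteq X\subseteq W^*$. A $(Y,X)$-test with exactly $l$ labels of $W^*\setminus X$ has $l$ labels of $W^*$ and at least $u$ of $W$.

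In either case level $s'$ has at least $(1-\delta)\mu_0-\theta>2\theta$ such tests. The outcome of each contradicts $W$ or $W^*$. This is impossible, since both sets lie in $\mathcal W_j$. ■

**Lemma 4.2.** *With probability at least $0.99$, the labeling is admissible and, for every $P$, at most $m/16$ blocks are not typical for $P$.*

**Proof.** Note that $m/H=km_2$ and $km_2\log2d\ge100\log n$. The probability that two given items have equal values of $\chi_j$ in at least $km_2$ blocks is at most
$$\binom{m}{km_2}q_0^{-km_2}\le(3H/q_0)^{km_2}\le(2d)^{-km_2}\le n^{-100}.$$
So (A1) fails with probability at most $n^{-98}$.

Suppose $48rd$ given elements $y$ witness a failure of (A2). Reveal their values $\psi_b(y)$ one at a time. At least $2dm_2$ of these values fall in the sets $V_b$, so at least $dm_2$ of them repeat an earlier value of the same map. This has probability at most
$$\binom{48rdm_2}{dm_2}\Big(\frac{48rd}{q_0}\Big)^{dm_2}\le\Big(\frac{6912r^2d}{q_0}\Big)^{dm_2}\le(2d)^{-dm_2}\le Q^{-100rd}.$$
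So (A2) fails with probability at most $Q^{-52rd}$. Property (A3) is clear.

Now fix $P$ and the maps $\psi_b$. The blocks are then independent. By (3), each fails to be typical with probability at most
$$d^2/q_0+12d\,q_0^{4r}\exp(-\delta\theta/3)\le(2d)^{-32},$$
provided $c_0$ is large. The probability that at least $m/16$ blocks fail is at most $2^m(2d)^{-2m}\le(2d)^{-m}\le n^{-100H}$. There are at most $n^d$ sets $P$, and a union bound completes the proof. ■

It remains to count tests and time. Since $k\log Q=O(\log n)$ and $Q\ge2d$, we have $m=O(r^4d\log n/\log2d+e/\theta)$. By (5), each block has $O(\theta u^2\lambda)$ tests. This number is $(2d)^{O(r)}$ by Lemma 2.1(a), and $|\Sigma|=(2d)^{O(1)}$. Thus Steps 1 and 2 take time $(2d)^{O(r)}$ per block. We arrive at the main theorem.

**Theorem 4.3.** *For all $0\le l<u\le d\le n$ and $e\ge0$, there is a nonadaptive algorithm that solves the error-tolerant threshold model with*
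$$O\big(\lambda\,(u^3(g+1)^5\,d\log n+u^2e)\big)=O\big(u^8\lambda\,(d\log n+e)\big)$$
*tests. Its decoder is deterministic and runs in time $(2d)^{O(g+1)}(\log n+e)^{O(1)}$. The random construction above yields such an algorithm with probability at least $0.99$.*

**Proof.** Take a design with the properties in Lemma 4.2. At most $e/\theta\le m/16$ blocks have more than $\theta$ erroneous outcomes. By Lemma 4.1, at least $7m/8$ blocks are good, and Theorem 3.3 applies. ■

By Lemma 2.1(c), if $g+1\le d^{1-\varepsilon}$ for a fixed $\varepsilon>0$, the decoding time is polynomial in this bound on the number of tests.

## 5. A deterministic construction

We now remove the randomness. Adding a background of exactly $l$ positives to a pool is an idea used in [9,6]. To supply backgrounds economically we use dispersers, as Indyk [17] did for selectors. The saving over the product construction of [6] comes from giving each block only a few backgrounds.

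A *ranking* is a map $\pi:N\to\{1,\dots,\rho\}$. It *suits* $P$ if there are $u$ positives whose ranks are distinct and smaller than the ranks of all other positives.

**Lemma 5.1.** *There is an explicit list of $d(u\log n)^{O(1)}$ rankings, with $\rho=(u\log n)^{O(1)}$, such that every $P$ with $u\le|P|\le d$ is suited by at least a fraction $31/32$ of them.*

**Proof.** For $0\le i\le\log d$, take the list from (F2) with $K=2^i$, and let $w_i$ be its length. For $0\le w<\max_iw_i$, let $U_i(w)$ be its member with index $w\bmod w_i$. If $w$ is uniform, each member is chosen with probability at most $2/w_i$. The *height* of an item $x$ is the largest $i$ with $x\in U_i(w)$, or $-1$ if there is none.

Put $B=1024u\Delta$, and choose a prime $Q'$ between $100B^2\lceil\log n\rceil$ and twice that number. Represent the items by distinct polynomials over $\mathbb F_{Q'}$ of degree less than $\lceil\log n\rceil$. For each $w$ and each $a\in\mathbb F_{Q'}$, rank the items by decreasing height and then by their value at $a$. This uses $\rho=(\lfloor\log d\rfloor+2)Q'$ ranks.

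Let $w$ and $a$ be uniform. We look for an $i$ such that between $u$ and $B$ positives have height at least $i$. If $|P|<2u$, take $i=-1$. Otherwise choose $i$ with $2u2^i\le|P|<4u2^i$, and fix $2u$ disjoint subsets of $P$ of size $2^i$. Each misses $U_i(w)$ with probability at most $0.002$. By Markov's inequality, $U_i(w)$ holds fewer than $u$ positives with probability at most $0.004$. The expected number of positives of height at least $i$ is at most
$$|P|\sum_{i'\ge i}2\Delta/2^{i'}\le16u\Delta,$$
so this number exceeds $B$ with probability at most $1/64$.

Given a $w$ for which $i$ works, these at most $B$ positives have distinct values at $a$ except with probability at most $0.01$. When they do, the ranking suits $P$. Finally, $0.004+1/64+0.01<1/32$. ■

Let $m_2$ be least such that $m$ is at least $16e$ and at least the number of rankings. Assign rankings $\pi_j$ to the blocks as evenly as possible. For every $P$, at most $m/16$ blocks then have a ranking that does not suit it. Put
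$$\Sigma=\mathbb F_Q\times\{1,\dots,\rho\},\qquad\varphi_{a,b}(x)=(f_x(a),\pi_{a,b}(x)),$$
so that $q=|\Sigma|=d(u\log n)^{O(1)}$. The second coordinate of a label is its *rank*.

This labeling is admissible. Two items share a label in at most $(k-1)m_2$ blocks, which gives (A1). With each $\psi_b$ the identity, at most $24rd$ elements satisfy the condition in (A2). Property (A3) follows from (F2).

We need a family $\mathcal C$ of subsets of $\Sigma$ such that, for disjoint sets $E,D$ with $|E|\le2u$ and $|D|\le2r$, some member contains $E$ and misses $D$. Represent the labels by distinct polynomials of degree less than $\lceil\log q\rceil$ over the smallest prime field with more than $4ur\lceil\log q\rceil$ elements. For each point and each set of at most $2r$ values, put into $\mathcal C$ the set of labels whose value at that point is none of these values. At some point no member of $E$ agrees with a member of $D$, so $\mathcal C$ has the required property. Its size is $(u\log n)^{O(r)}$.

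A *background* is a set $\{\sigma\in M:\sigma\text{ has rank at most }i\}$, where $M\in\mathcal C$ and $0\le i\le\rho$. A set $W\subseteq\Sigma$ is *regular* if $|W|\le d$ and it has $u$ labels whose ranks are distinct and smaller than those of its other labels. These $u$ labels form its *head*.

**Algorithm 3** (*Deterministic Design*).

**Tool:** In each block, test $S\cup X$ for every background $S$ and every $r$-set $X\subseteq\Sigma$.

**Decoding:**

*Step 1:* In each block, for disjoint $r$-sets $X,Y$, say that $X$ *beats* $Y$ if $S\cup X$ is positive and $S\cup Y$ is negative for some background $S$ disjoint from $X\cup Y$. Put $X\succ Y$ if $X$ beats $Y$ and $Y$ does not beat $X$.

*Step 2:* Using Lemma 2.2, let $\mathcal W_j$ consist of the regular sets $W$ that obey $\succ$ and satisfy both of the following in block $j$:

(i) every test with at least $u$ labels of $W$ is positive;

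(ii) every test that meets $W$ in at most $l$ labels, all in its head, is negative.

*Step 3:* Run Algorithm 1.

**Lemma 5.2.** *Let $W,W'$ be regular, and let $D\subseteq\Sigma$ satisfy $|D|\le2r$, $|D\cap W|\le r$ and $|D\cap W'|\le r$. Then some background $S$ misses $D$, meets each of $W,W'$ only in its head, and has $\max\{|S\cap W|,|S\cap W'|\}=l$.*

**Proof.** If $l=0$, take $S=\emptyset$. Otherwise take $M\in\mathcal C$ that misses $D$ and contains all labels of the two heads outside $D$. It contains at least $u-r=l$ labels of each head. Let $i$ be the $l$th smallest rank in $M\cap W$, and define $i'$ in the same way for $W'$. The labels of $M$ of rank at most $\min\{i,i'\}$ form the required background. ■

**Lemma 5.3.** *A block whose ranking suits $P$ and which has no erroneous outcome is good.*

**Proof.** The set $W^*=\varphi_j(P)$ is regular. Each of its labels is carried by at least one positive, and each label of its head by exactly one. So $W^*$ satisfies (i) and (ii).

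Take $r$-sets $X\subseteq W^*$ and $Y\subseteq\Sigma\setminus W^*$. If a background $S$ misses $X\cup Y$ and $S\cup Y$ is positive, then $S$ holds more than $l$ positives, and $S\cup X$ is positive too. So $Y$ does not beat $X$. Lemma 5.2, with $W=W'=W^*$ and $D=X\cup Y$, gives a background holding exactly $l$ positives. It shows that $X$ beats $Y$. Hence $W^*\in\mathcal W_j$.

Now suppose $W,W'\in\mathcal W_j$ and $X$ is an $r$-subset of $W\setminus W'$. Choose $Y\subseteq W'\setminus W$ of size $\min\{r,|W'\setminus W|\}$, and let $S$ be given by Lemma 5.2 with $D=X\cup Y$.

If $|S\cap W|=l$, then $S\cup X$ is positive by (i) for $W$ and negative by (ii) for $W'$, which is absurd. Otherwise $|S\cap W'|=l>|S\cap W|$. Then $S$ contains a label of $W'\setminus W$ outside $Y$, so $|Y|=r$. The test $S\cup Y$ gives the same contradiction with $W$ and $W'$ exchanged. Thus any two members of $\mathcal W_j$ are close. ■

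There are $m=O(e)+d(u\log n)^{O(1)}$ blocks, each with at most $(\rho+1)|\mathcal C|q^r=d^r(u\log n)^{O(r)}$ tests. Steps 1 and 2 take time $(d\log n)^{O(r)}$ per block.

**Theorem 5.4.** *For all $0\le l<u\le d\le n$ and $e\ge0$, Algorithm 3 solves the error-tolerant threshold model with*
$$d^{g+1}(d+e)(u\log n)^{O(g+1)}$$
*tests and decoding time $(d\log n)^{O(g+1)}(e+1)^{O(1)}$. Whether a given item lies in a given pool can be decided deterministically in time polynomial in $d$, $\log n$ and $e$.*

**Proof.** At most $m/16$ blocks have a ranking that does not suit $P$, and at most $e\le m/16$ have an erroneous outcome. Apply Lemma 5.3 and Theorem 3.3. Deciding membership requires only (F2), finding the primes used above, and evaluating polynomials. ■

## 6. The lower bound

A correct algorithm need not distinguish every two sets that are not close, because a third set may be close to both. We therefore use $r+1$ candidates at once.

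A *sunflower* consists of disjoint sets $C,B_0,\dots,B_r\subseteq N$ with $l\le|C|\le d-r$ and $|B_i|=r$. A pool is *critical* for it if it has exactly $l$ items of $C$, contains some $B_i$, and misses some $B_j$.

**Lemma 6.1.** *A nonadaptive algorithm that solves the model has more than $e$ critical pools for every sunflower.*

**Proof.** Put $P_i=C\cup B_i$. A pool with at least $u$ items of some $P_i$ and at most $l$ items of some $P_j$ is critical, because $u-l=r$. Every other pool has an outcome that is legal for all the $P_i$. If at most $e$ pools are critical, a single list of outcomes is therefore permitted for every $P_i$. The output $P'$ on this list is close to every $P_i$, so it meets each of $B_1,\dots,B_r$. Then $|P'\setminus P_0|\ge r$, a contradiction. ■

The last part of the next proof is a reduction to disjunct matrices, as are the bounds for constant thresholds in [6,12].

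**Theorem 6.2.** *Let $n\ge(2d)^6$. Every nonadaptive algorithm that solves the error-tolerant threshold model uses*
$$\Omega\Big(u^{-14}\lambda\Big(\frac{d\log n}{\log2d}+e\Big)\Big)$$
*tests, whatever its decoding time.*

**Proof.** Let $t$ be the number of pools. Three times we shall draw at most $2d^2$ items independently and uniformly. They are distinct with probability at least $1/2$. So if each pool has some property with probability at most $\xi$, there is a draw of distinct items for which at most $2\xi t$ pools have it. At least $n/2$ items remain unused. For a pool $T$, write $p=|T|/n$. Choose $s$ with $\lambda_s=\lambda$.

*The term in $e$.* Draw $s-r$ items for $C$ and $r$ items for each $B_i$. By (2), a pool is critical with probability at most $r(r+1)/\lambda$. Lemma 6.1 gives
$$t\ge\frac{\lambda(e+1)}{2r(r+1)}.\tag{7}$$

*The term in $\log n$ when $d<100u^4$.* Draw $s-r$ items for $C$ and $g$ items for each of $B'_0,\dots,B'_r$. Call a pool *relevant* if it has exactly $l$ items of $C$, contains some $B'_i$, and misses some $B'_j$ with $j\ne i$. By (1) and (2), this has probability at most
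$$r(r+1)\binom{s-r}{l}p^{u-1}(1-p)^{s-l-1}\le\frac{r(r+1)}{\lambda}\cdot\frac{(s+r+1)(s+r)(s+r-1)}{u(s-l)}\le\frac{6r(r+1)d^2}{\lambda}.$$
The last step uses $u(s-l)\ge s+r-1$. Fix a draw of distinct items with $t'\le12r(r+1)d^2t/\lambda$ relevant pools.

Suppose $r+1$ unused items $x_0,\dots,x_r$ lie in exactly the same relevant pools, and put $B_i=B'_i\cup\{x_i\}$. A critical pool would be relevant, contain some $x_i$ and miss some $x_j$. So none exists, contrary to Lemma 6.1. Hence $n/2\le r2^{t'}$, and
$$t=\Omega\Big(\frac{\lambda\log n}{r^2d^2}\Big)=\Omega(u^{-14}\lambda d\log n).\tag{8}$$

*The term in $\log n$ when $d\ge100u^4$.* Put $h=\lfloor d/(8u^3)\rfloor$ and $c=d-r-2u^2h$. Then $c\ge d(1-1/(2u))$, so $c\ge l$ and $c^g\ge d^g/2$. Draw $c$ items for a set $C_0$ and $g$ items for each of $B'_0,\dots,B'_r$. Now call a pool *relevant* if it has at most $l$ items of $C_0$ and contains some $B'_i$. By (1), this has probability at most
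$$(r+1)\sum_{i=0}^l\binom ci\Big/\binom{c+g}{i+g}\le(r+1)\sum_{i=0}^l\frac{(i+g)!}{i!\,c^g}\le\frac{2(r+1)}{\omega d^g}.$$
Fix a draw of distinct items with $t'\le4(r+1)t/(\omega d^g)$ relevant pools.

We claim that the matrix of relevant pools has at least $\sqrt n$ columns forming an $h$-disjunct matrix. Suppose not. Say that a set $A$ *covers* an item $x$ if some set of at most $h$ items of $A\setminus\{x\}$ meets every relevant pool containing $x$. The items of any set $A$ that are not covered by $A$ form an $h$-disjunct matrix, so there are fewer than $\sqrt n$ of them.

From the unused items, choose uniformly at random distinct items $x_0,\dots,x_r$ and sets $A_{i,a}$ of size $\lfloor n/(8u^2)\rfloor$, for $0\le i\le r$ and $0\le a\le l$. The sets are to be disjoint from each other and from the $x_i$. This is possible because there are at most $2u^2$ sets. Given $A_{i,a}\cup\{x_i\}$, the item $x_i$ is uniform in it. So $A_{i,a}$ fails to cover $x_i$ with probability at most $8u^2/\sqrt n$. Since $16u^4<\sqrt n$, there is a choice in which every $A_{i,a}$ covers $x_i$.

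Form $C$ by adding to $C_0$ the at most $h$ covering items from each $A_{i,a}$, and put $B_i=B'_i\cup\{x_i\}$. Then $l\le|C|\le d-r$, so this is a sunflower. A critical pool would be relevant and contain some $x_i$. It would then contain an item of $C$ from each of $A_{i,0},\dots,A_{i,l}$, which makes more than $l$ items. So no pool is critical, contrary to Lemma 6.1. This proves the claim.

As $h\ge2$ and $\sqrt n\ge h^3$, (F3) gives $t'=\Omega(d^2\log n/(u^6\log2d))$. Also $\lambda=O(u^2\omega d^r)$. Indeed, for $s\ge4u^2$ this follows from Lemma 2.1(b), and for $s<4u^2$ Lemma 2.1(a) gives $\lambda_s\le5u^2(25u^4)^r\omega$. Therefore
$$t\ge\frac{\omega d^g\,t'}{4(r+1)}=\Omega\Big(\frac{\lambda d\log n}{u^9\log2d}\Big).\tag{9}$$
The theorem follows from (7), (8) and (9). ■

**Corollary 6.3.** *Let $n\ge(2d)^6$. For all thresholds and all $e$, the number of tests in Theorem 4.3 is optimal within a factor $O(u^{22}\log2d)$. The number in Theorem 5.4 is optimal within a factor $(u\log n)^{O(g+1)}$.*

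**Proof.** Compare both bounds with Theorem 6.2. For the second, use $\lambda\ge\omega d^r\ge(d/u)^r$. ■
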